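# The exact cost of second-order conditions for unconstrained optimization problems with a bounded continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider twice continuously differentiable functions on $R^n$ whose Hessian has norm at most $L$ and no prescribed modulus of continuity. Fix $0<\gamma<L$, and call the number of Hessian eigenvalues below $-\gamma$ the index of a point. For functions with a given bound on their oscillation, the optimal worst-case probability of reaching index at most $k$ in $N$ evaluations is exactly $1-(1-p_k)^N$. Here $p_k$ is the probability that a binomial variable with parameters $n$ and $L/(L+\gamma)$ is at most $k$. Independent sampling approaches this value, and no adaptive randomized method exceeds it. For functions with only a bounded initial gap, and with a gradient tolerance added, the optimal failure probability has the same exponential rate. On that class, the optimal expected cost of an approximate second-order stationary point is $(1+o(1))(L/\gamma)^n$ as $\gamma\to0$ with the other parameters fixed. The main tool is a sharp inequality of Alexandrov–Bakelman–Pucci type for every index.

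*Keywords:* Second-order stationary point; Negative curvature; Evaluation complexity; Randomized method; Unconstrained optimization

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ has two continuous derivatives. We write $g=\nabla f$ and $H=\nabla^2f$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $B(c,R)$ is a closed ball, and $\preceq$ is the semidefinite order.

Second-order line search methods follow directions of negative curvature in order to reach points where $g=0$ and $H\succeq0$. They go back to McCormick [1] and Moré and Sorensen [2]. Nonmonotone versions were given by Ferris, Lucidi and Roma [3] and, with Wolfe's rule, by Han, Sun and Dang [4]. The convergence theory in [4] asks for no regularity of $H$ beyond continuity, and it gives no bound on the number of evaluations.

Such bounds are known when $H$ is Lipschitz continuous. In that case $O(\varepsilon^{-3/2}+\gamma^{-3})$ iterations produce a point with

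$$\|g(x)\|\le\varepsilon,\qquad H(x)\succeq-\gamma I \tag{1.2}$$

(see [5–7], and [8] for lower bounds). When only the gradient is Lipschitz, Guan and So [9] and Lei et al. [10] give randomized methods for a relaxation of (1.2), in which Hessians at nearby points may be averaged. Hardness results for deterministic methods appear in [11]. The relaxation does not control the Hessian at any single point. For the analogous first-order problem, with a Lipschitz function and no modulus of continuity for its gradient, pointwise stationarity has no finite complexity [12,13].

Our aim is to determine the cost of the pointwise condition (1.2) when $H$ is continuous and $\|H\|\le L$, with $0<\gamma<L$. For randomized methods this cost turns out to be finite. We also find the cost of removing all but $k$ of the eigenvalues below $-\gamma$. Put

$$\theta=\frac{L}{L+\gamma},\qquad p_k=\sum_{l=0}^k\binom nl\theta^l(1-\theta)^{n-l}. \tag{1.3}$$

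For functions of bounded oscillation, the optimal worst-case probability of achieving this within $N$ evaluations is $1-(1-p_k)^N$, for all $n$, $k$ and $N$ (Theorem 3.4). It is approached by a method that ignores every reply when choosing its points. In the worst case over this class, therefore, neither negative curvature directions nor line searches give any advantage. For functions with a bounded initial gap, we obtain the expected cost of (1.2) with its leading constant as $\gamma\to0$ (Theorem 3.5). For the same functions we obtain the exact decay rate of the failure probability for every $k$ (Theorem 3.6).

The upper bounds for $k=0$ use the contact set argument of Alexandrov, Bakelman and Pucci [14], in its form with sliding paraboloids [15]. For general $k$ we prove a sharp inequality, Theorem 2.5, which appears to be new for $0<k<n-1$. The closest results known to us are the quasiconvexity theorems of Šverák [16] and Faraco and Zhong [17]. They bound integrals of truncated symmetric functions of the Hessian, whereas we need the measure of a set. The translation argument used for the regularity of an envelope goes back to Bedford and Taylor [18]. Our lower bound hides a periodic function at one of many scales. Functions with many scales were used for first-order lower bounds in [13].

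Section 2 proves the index inequality and states the sampling algorithm. Section 3 contains the lower bound and the complexity theorems. Section 4 lists some numerical values, and Section 5 concludes.

## 2. The second-order sampling rule

Fix $n\ge1$, $0<\gamma<L$, $\Delta>0$ and $0\le k\le n-1$.

**Definition 2.1.** The *index* $\operatorname{ind}(x)$ is the number of eigenvalues of $H(x)$ smaller than $-\gamma$, counted with multiplicity.

**Definition 2.2.** The class $\mathcal F$ consists of all $f\in C^2(R^n)$ with $\|H(x)\|\le L$ for all $x$ and $f(0)-\inf f\le\Delta$. The class $\mathcal F_b$ consists of those $f\in\mathcal F$ with $\sup f-\inf f\le\Delta$.

**Definition 2.3.** A *method* generates points $x_1,x_2,\dots$ and receives the reply $(f(x_t),g(x_t),H(x_t))$ at each of them. Each point is a measurable function of a random seed and the earlier replies. We denote by $T_k$ the first $t$ with $\operatorname{ind}(x_t)\le k$, and by $T_{k,\varepsilon}$ the first $t$ for which also $\|g(x_t)\|\le\varepsilon$. A returned point thus counts as an evaluation.

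We first estimate how often a random point has small index. Let $\sigma_l(A)$ be the $l$th elementary symmetric function of the eigenvalues of a symmetric matrix $A$, with $\sigma_0=1$. We use two known facts.

**(G)** For $1\le j\le n$, the connected component $\Gamma_j$ of $\{\sigma_j>0\}$ containing $I$ is an open convex cone, and it equals $\{\sigma_1>0,\dots,\sigma_j>0\}$ [19,20]. In particular, its closure is stable under addition of positive semidefinite matrices.

**(N)** If $v:R^n\to R^n$ is Lipschitz and periodic with respect to a lattice, and $M$ is a constant matrix, then the mean of each minor of $M+Dv$ over a period cell is the corresponding minor of $M$ [21].

Put $j=n-k$ and define

$$\mathcal C=\{M\succeq0:\ M-I\in\overline{\Gamma}_j\},$$

$$\Phi(M)=\sum_{l=j}^n\sigma_l(M-I)=\det M-\sum_{l<j}\sigma_l(M-I). \tag{2.1}$$

**Lemma 2.4.** *Let $M\in\mathcal C$. Then $\Phi(M)\le\det M$. If $\Phi(M)>0$, then $M$ is an interior point of $\mathcal C$ and has at least $j$ eigenvalues greater than $1$.*

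**Proof.** The first assertion follows from (2.1) and (G). For the second we use the following claim.

*Let $P$ be a real polynomial without nonreal zeros, positive on $[0,b)$. Suppose that $P^{(l)}(0)\ge0$ for $l<j$ and $P^{(j)}(0)\le0$. Then $P\le T$ on $[0,b]$, where $T$ is the Taylor polynomial of $P$ at $0$ of degree $j-1$.*

We argue by induction on $j$. Since all zeros are real, $P'/P$ is nonincreasing on $[0,b)$. If $P'(0)\le0$, as is the case for $j=1$, then $P\le P(0)\le T$. Otherwise, let $[0,b')$ be the largest initial subinterval of $[0,b)$ on which $P'>0$. By Rolle's theorem $P'$ has no nonreal zeros, so the induction hypothesis gives $P'\le T'$ on $[0,b']$. On $[b',b)$ we have $P'\le0\le T'$. Integration proves the claim.

Now let $\Phi(M)>0$. Then $\det M>0$, so $M\succ0$. If $\sigma_j(M-I)=0$, the claim applies to $P(s)=\det(I+s(M-I))$ with $b=1$ and gives $\Phi(M)\le0$. Hence $\sigma_j(M-I)>0$. It follows that $M-I\in\Gamma_j$ and that $M$ is interior to $\mathcal C$.

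By (G), the characteristic polynomial of $M-I$ has at least $j$ sign changes. Descartes' rule is exact for polynomials with only real zeros, so $M-I$ has at least $j$ positive eigenvalues. $\square$

**Theorem 2.5.** *Let $f(x)=\frac12x^TAx+\varphi(x)$, where $\varphi\in C^2(R^n)$ is $Z^n$-periodic, $A\succ-\gamma I$, and $H(x)\preceq LI$ for all $x$. Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $(L-a_i)/(L+\gamma)$. If $x$ is uniform in $[0,1]^n$, then*

$$\Pr(\operatorname{ind}(x)\le k)\ \ge\ \Pr(\xi_1+\dots+\xi_n\le k). \tag{2.2}$$

*For $A=0$, the right-hand side is $p_k$.*

**Proof.** Since $A$ is the mean of $H$, we have $A\preceq LI$. The right-hand side of (2.2) is continuous in $L$, so we may increase $L$ slightly and assume that $H\prec LI$ uniformly. After multiplying $f$ by a constant, we may also assume that $L+\gamma=1$. Put $S=LI-A$. Then $0\prec S\prec I$, and the eigenvalues $s_i$ of $S$ are the means of the $\xi_i$.

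*The conjugate.* The function $u(x)=\frac L2\|x\|^2-f(x)$ is strongly convex. Its convex conjugate $u^*$ is $C^2$, and

$$\nabla^2u^*(y)=(LI-H(x))^{-1}\preceq KI,\qquad y=\nabla u(x), \tag{2.3}$$

for some constant $K$. Completing the square in the definition of $u^*$ shows that $u^*(y)-\frac12y^TS^{-1}y$ is periodic with respect to $SZ^n$. The diffeomorphism $\nabla u$ maps the unit cube onto a period cell of this lattice. An eigenvalue of (2.3) exceeds $1$ exactly when the corresponding eigenvalue of $H(x)$ exceeds $-\gamma$.

*An envelope.* For $B\succ0$ put $c_B=\inf_{M\in\mathcal C}\operatorname{tr}(BM)$. Then

$$\mathcal C=\{M:\operatorname{tr}(BM)\ge c_B\text{ for all }B\succ0\}. \tag{2.4}$$

Indeed, a matrix outside the closed convex set $\mathcal C$ is strictly separated from it by some $B$. This $B$ is positive semidefinite by (G). Since $\mathcal C$ consists of positive semidefinite matrices, $B+tI$ still separates for small $t>0$.

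Call a convex function $v$ *admissible* if $\operatorname{tr}(B\nabla^2v)\ge c_B$ in the sense of distributions for every $B\succ0$. After subtracting a quadratic and changing variables linearly, each of these conditions says that a function is subharmonic. Admissibility is therefore a local property. It is preserved by translations, averages, addition of affine functions, and suprema that are finite everywhere. Define

$$w=\sup\{v:\ v\text{ admissible},\ v\le u^*\}.$$

The family is nonempty, since it contains $\frac12y^TS^{-1}y$ minus a constant. Thus $w$ is admissible. For $b\in SZ^n$, the function $\ell_b=u^*(\cdot+b)-u^*$ is affine, and $v\mapsto v(\cdot+b)-\ell_b$ permutes the family. Hence $w(y)-\frac12y^TS^{-1}y$ is periodic.

By (2.3), for every $h$ the admissible function

$$y\mapsto\tfrac12\big(w(y+h)+w(y-h)\big)-\tfrac K2\|h\|^2$$

lies below $u^*$, and therefore below $w$. A convex function with this bound on its second differences has a Lipschitz gradient. So $\nabla^2w$ exists almost everywhere. By mollification and (2.4), it belongs to $\mathcal C$ almost everywhere.

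*Contact.* Suppose that $M=\nabla^2w(y)$ exists and is interior to $\mathcal C$. We show that $w(y)=u^*(y)$. If not, choose $t>0$ with $M-tI\in\mathcal C$, and put

$$Q(y+h)=w(y)+\nabla w(y)^Th+\tfrac12h^T(M-tI)h+\tfrac14tr^2.$$

For small $r>0$ we have $Q<u^*$ on $B(y,r)$ and $Q<w$ near its boundary. Replacing $w$ by $\max(w,Q)$ on this ball gives an admissible function below $u^*$ that exceeds $w$ at $y$. This contradicts the definition of $w$.

On the set $\{w=u^*\}$ the gradients of $w$ and $u^*$ agree, so their Hessians agree almost everywhere on it. Let $E$ be the set where $\nabla^2u^*$ has at least $j$ eigenvalues greater than $1$. Lemma 2.4 now gives

$$\Phi(\nabla^2w)\le\mathbf 1_E\det\nabla^2u^*\qquad\text{almost everywhere}. \tag{2.5}$$

*Integration.* Integrate (2.5) over a period cell. By the substitution $y=\nabla u(x)$, the integral on the right is at most $\Pr(\operatorname{ind}(x)\le k)$. Since $\Phi$ is a constant plus a linear combination of minors, (N) shows that the integral on the left is

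$$\det S\cdot\Phi(S^{-1})=\sum_{\substack{U\subset\{1,\dots,n\}\\|U|\ge j}}\ \prod_{i\in U}(1-s_i)\prod_{i\notin U}s_i .$$

This is the probability that at least $j=n-k$ of the $\xi_i$ vanish. $\square$

Periodicity can be replaced by closeness to a quadratic on one cube.

**Lemma 2.6.** *For every $\eta>0$ there is $\delta>0$, depending only on $\eta,n,L,\gamma$, with the following property. Let $f\in\mathcal F$, let $X$ be a cube of side $s$, and let $Q$ be a polynomial of degree at most two such that*

$$-\delta I\preceq\nabla^2Q\preceq LI,\qquad |f-Q|<\delta s^2\ \text{ and }\ \|g-\nabla Q\|<\delta s\ \text{ on }X. \tag{2.6}$$

*Then a uniform point of $X$ has index at most $k$ with probability at least $p_k-\eta$.*

**Proof.** By translation and scaling we may take $X=[0,1]^n$. Choose a smooth function $0\le\chi\le1$, supported in the interior of $X$ and equal to $1$ on an open set of volume at least $1-\eta/2$. Extend $\chi(f-Q)$ periodically and add $Q$.

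On $X$, the Hessian of the resulting function differs from $\chi H+(1-\chi)\nabla^2Q$ by at most $C\delta$, where $C$ depends only on $\chi$. Apply Theorem 2.5 with $L+C\delta$ in place of $L$; the affine part of $Q$ plays no role. Every Bernoulli mean is at most $(L+C\delta+\delta)/(L+C\delta+\gamma)$, which tends to $\theta$ as $\delta\to0$. So the probability for the modified function is at least $p_k-\eta/2$ when $\delta$ is small. That function agrees with $f$ where $\chi=1$. $\square$

For $k=0$ a one-sided bound on $f$ suffices, provided that the samples are spread over many radii.

**Lemma 2.7.** *Let $f\in\mathcal F$, $r>0$, $\Lambda>0$ and $R=3e^\Lambda r$. Suppose that*

$$f(x)\ge f(c)-\tfrac12\gamma r^2\qquad\text{on }B(c,R). \tag{2.7}$$

*Draw $x\in B(c,R)$ with density proportional to $(r^2+\|x-c\|^2)^{-n/2}$. Then*

$$\Pr\big(H(x)\succeq-\gamma I,\ \|g(x)\|\le\gamma R\big)\ge p_0\,(1+3/\Lambda)^{-1-n/2}. \tag{2.8}$$

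**Proof.** Replacing $f$ by $f(c+r\,\cdot)/r^2$, assume that $c=0$ and $r=1$. Let $G\subset B(0,R)$ be the set described in (2.8), and put $\rho(x)=(1+\|x\|^2)^{-n/2}$. Define

$$\phi(z)=\min_{\|x\|\le R}\left\{\frac{f(x)-f(0)}\gamma+\frac12+\frac12\|x-z\|^2\right\},$$

and let $x(z)$ be a minimizer. By (2.7) and comparison with $x=0$,

$$\|x(z)-z\|^2\le2\phi(z)\le1+\|z\|^2. \tag{2.9}$$

Let $z$ lie in the annulus $Y=\{1\le\|z\|\le e^\Lambda\}$. Then $\|x(z)\|\le(1+\sqrt2)\|z\|<R$. The optimality conditions and (2.9) give $x(z)\in G$ and $z=x(z)+g(x(z))/\gamma$. On $G$, the Jacobian determinant of $x\mapsto x+g(x)/\gamma$ lies between $0$ and $(1+L/\gamma)^n=1/p_0$. The area formula yields

$$\int_G\rho(x)\,dx\ge p_0\int_Y\rho(x(z))\,dz. \tag{2.10}$$

The function $\phi$ is locally Lipschitz, and $x(z)=z-\nabla\phi(z)$ almost everywhere. Put $m(z)=\phi(z)/\|z\|^2$, which lies in $[0,1]$ on $Y$. By (2.9),

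$$\frac{\|x(z)\|^2}{\|z\|^2}\le1-\frac{2z^T\nabla\phi}{\|z\|^2}+2m=1-2z^T\nabla m-2m\le1-2z^T\nabla m.$$

Give $z$ the density $\|z\|^{-n}/(\omega\Lambda)$ on $Y$, where $\omega$ is the area of the unit sphere. Integration along rays gives $\mathbb E\,z^T\nabla m\ge-1/\Lambda$ and $\mathbb E\|z\|^{-2}\le1/(2\Lambda)$. Thus $(1+\|x(z)\|^2)/\|z\|^2$ has mean at most $1+3/\Lambda$. By Jensen's inequality,

$$\int_Y\rho(x(z))\,dz=\omega\Lambda\ \mathbb E\left(\frac{1+\|x(z)\|^2}{\|z\|^2}\right)^{-n/2}\ge\omega\Lambda(1+3/\Lambda)^{-n/2}.$$

Finally, $\int_{B(0,R)}\rho\le\omega(1+\ln R)\le\omega(\Lambda+3)$. Together with (2.10), this proves (2.8). $\square$

The following algorithm first establishes (2.7) and then samples.

**Algorithm 2.8.**

Step 0. Given $\varepsilon>0$ and $\Lambda>0$, set $c=0$, $R=\varepsilon/\gamma$, $r=e^{-\Lambda}R/3$ and $h=r\sqrt{2\gamma/(nL)}$.

Step 1. Evaluate $f$ on $(c+hZ^n)\cap B(c,2R)$. Let $c'$ be a point of this set with the least value.

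Step 2. If $f(c')\le f(c)-\gamma r^2/4$, set $c:=c'$ and go to Step 1.

Step 3. Draw $x$ as in Lemma 2.7, independently of earlier draws. If (1.2) holds, stop. Otherwise repeat Step 3.

## 3. Complexity analysis

We now show that no method improves on these sampling rules in the worst case. The hard function is a sum of random fields at widely separated scales. One field carries the curvature, and the others prevent the method from learning its scale.

Let $\delta>0$ be small. Choose $\gamma<\gamma'<L'<L$ and a smooth $1$-periodic function $\psi$ with $-\gamma'\le\psi''\le L'$ such that

- $\psi''=-\gamma'$ on an interval of length at least $\theta-\delta$;
- $\psi''=L'$ on an interval of length at least $1-\theta-\delta$.

To obtain $\psi$, take $\gamma'$ close to $\gamma$ and $L'$ close to $L$, mollify the two-valued step function of mean zero, and integrate twice. Put $\Psi(z)=\sum_l\psi(z_l)$. Let $0\le\chi\le1$ be smooth, supported in $(0,1)^n$ and equal to $1$ on $[\delta,1-\delta]^n$. Given $a>0$, let $0<\tau\le1$ satisfy

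$$\tau^2\sup|\Psi|\le a\delta,\qquad\tau\sup|\psi'|\le a\delta^2. \tag{3.1}$$

Choose the following variables independently. The shift $\zeta$ is uniform in $[0,1]^n$. For each cell $c\in Z^n$, the phase $\omega_c$ is uniform in $[0,1]^n$, and $(\alpha_c,\beta_c)$ is uniform in the box

$$\mathcal B=[-a,a]\times[-a\delta,a\delta]^n.$$

For $e\in\{0,1\}$ and $x+\zeta=c+z$ with $z\in[0,1)^n$, define

$$F^e(x)=\chi(z)\left[\alpha_c+\beta_c^Tz+e\,\tau^2\Psi(z/\tau+\omega_c)\right],\qquad F^e_r(x)=r^2F^e(x/r). \tag{3.2}$$

These functions are smooth and bounded.

We compare $F_r^e$ with an *ideal oracle of type $e$ and scale $r$*. This oracle designates some queries as anchors. If $x_t$ is at distance less than $r\tau\delta$ from an earlier anchor, it answers with the value and derivatives of the polynomial attached to the earliest such anchor. Otherwise $x_t$ becomes an anchor, and the oracle attaches to it, and answers from, the polynomial

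$$y\mapsto r^2V_t+rW_t^T(y-x_t)+\tfrac e2(y-x_t)^TD_t(y-x_t). \tag{3.3}$$

Here $(V_t,W_t)$ is uniform in $\mathcal B$. The matrix $D_t$ is diagonal, and each diagonal entry is $-\gamma'$ with probability $\theta$ and $L'$ otherwise. All these choices are independent.

We say that a run *touches the scale $r$* if the distance between two of its queries lies in $[r\tau\delta,r\sqrt n]$.

**Lemma 3.1.** *Consider the first $N$ queries of any method. Its runs against $F_r^e$ and against the ideal oracle can be coupled so that, outside an event of probability $12nN\delta$, either both runs touch the scale $r$, or neither does and they have the same queries and replies.*

**Proof.** Take $r=1$. Use the same seed for both runs, and draw $\zeta$ independently of the ideal run. We draw the data of a cell when it is first needed. Since the ideal run is independent of $\zeta$, each of its queries has $z\in[2\delta,1-2\delta]^n$ except with probability $4n\delta$. For such a query, the ball of radius $\tau\delta$ around it lies in its cell, and $\chi=1$ on that ball.

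Suppose that the runs have agreed so far, that no exception has occurred, and that $x_t$ is a new anchor which does not cause a touch. Its distance from every earlier anchor exceeds $\sqrt n$. Every earlier query lies in the cell of its anchor. Hence the data of the cell $c$ containing $x_t$ have not yet been drawn. Condition on $\zeta$ and on the past.

The point $z/\tau+\omega_c$ is uniform modulo $Z^n$. Each of its coordinates lies at least $\delta$ inside the first interval of constancy of $\psi''$ with probability at least $\theta-3\delta$. The corresponding probability for the second interval is at least $1-\theta-3\delta$. We can therefore couple $\omega_c$ with $D_t$ so that, except with probability $6n\delta$, the bracket in (3.2) has constant Hessian $eD_t$ on the ball of radius $\tau\delta$ around $x_t$.

Given $\omega_c$, the value and gradient of the bracket at $x_t$ are obtained from $(\alpha_c,\beta_c)$ by a volume-preserving affine map. By (3.1), this map moves the first coordinate by at most $(n+1)a\delta$, and each other coordinate by at most $a\delta^2$. The resulting law is within total variation distance $2n\delta$ of the uniform law on $\mathcal B$.

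Thus the cell data can be drawn with their correct conditional law so that, except with probability $8n\delta$, the bracket equals (3.3) on the whole ball. The two runs then receive the same reply at $x_t$, and at every later query assigned to this anchor.

After the first exception or touch, or after $N$ queries, draw all remaining cell data independently. The data of every cell have their prescribed law conditionally on the past, so the field has the correct law and is independent of the seed. A first touch that precedes all exceptions occurs in both runs. Summing the probabilities of the exceptions proves the lemma. $\square$

**Theorem 3.2.** *For every method, every $N\ge1$ and every $\eta>0$, there is a random function $f\in\mathcal F_b\cap C^\infty$, independent of the seed, such that*

$$\Pr(T_k>t)\ge(1-p_k)^t-\eta\qquad(0\le k\le n-1,\ 0\le t\le N). \tag{3.4}$$

*The same holds for a random $f\in\mathcal F\cap C^\infty$ that has compact level sets and finitely many critical points, all nondegenerate.*

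**Proof.** Choose an integer $J$ and then $\delta$ so that

$$N!\,N^2/J+12nN\delta\,(N!+1)\le\eta. \tag{3.5}$$

Fix $\gamma',L',\psi,\chi$ as above, and put $\kappa=\frac12\min(\gamma'-\gamma,\,L-L')$. The Hessian of $F^e$ is $e\chi\nabla^2\Psi(z/\tau+\omega_c)$ plus a term of norm $O(a+\tau)$. Choose $a$ and then $\tau$ so small that (3.1) holds and this norm is at most $\kappa/J$.

Next choose scales $r_1>\dots>r_J$ for which the intervals $[r_i\tau\delta,r_i\sqrt n]$ are disjoint. With independent fields, put

$$f_0=\sum_{l=1}^JF^0_{r_l},\qquad f_i=F^1_{r_i}+\sum_{l\ne i}F^0_{r_l}\quad(1\le i\le J).$$

Then $\|\nabla^2f_i\|\le L'+\kappa$. If $r_1$ is small enough, also $|f_i|\le\Delta/4$. Hence $f_i\in\mathcal F_b$.

Let $\mathcal E_i$ be the run of $N$ queries in which the summand $F^1_{r_i}$ of $f_i$ is replaced by its ideal oracle. Each of the first $t$ Hessians returned in $\mathcal E_i$ is within $\kappa$ of one of $D_1,\dots,D_t$. It therefore has at least as many eigenvalues below $-\gamma$ as that matrix has negative entries. These numbers of negative entries are independent binomial variables with parameters $n$ and $\theta$. So, with probability at least $(1-p_k)^t$, all of the first $t$ replies have index greater than $k$.

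It remains to find $i$ for which $\mathcal E_i$ rarely touches $r_i$. The *pattern* of $\mathcal E_i$ is the map $\pi$ that sends $t$ to the number of the query serving as the anchor of $x_t$. Since $\pi(t)\le t$, there are at most $N!$ patterns.

For a fixed $\pi$, define a method $\mathcal M_\pi$ as follows. It draws $D_1,\dots,D_N$ as part of its seed and simulates the given method. To the reply at $x_t$ it adds the value and derivatives at $x_t$ of

$$y\mapsto\tfrac12(y-x_{\pi(t)})^TD_{\pi(t)}(y-x_{\pi(t)}).$$

The method $\mathcal M_\pi$ does not depend on $i$.

Run $\mathcal M_\pi$ on $f_0$, with $F^0_{r_i}$ replaced by its ideal oracle, using the same random variables as in $\mathcal E_i$. If $\mathcal E_i$ has pattern $\pi$, induction on $t$ shows that the two runs make the same queries. Apply Lemma 3.1 with $e=0$, regarding the other fields as part of the seed. We obtain

$$\Pr(\mathcal E_i\text{ touches }r_i)\le\sum_\pi\Big[\Pr(\mathcal M_\pi\text{ on }f_0\text{ touches }r_i)+12nN\delta\Big].$$

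The run of $\mathcal M_\pi$ on $f_0$ does not depend on $i$, and it touches at most $N^2$ of the scales. Averaging over $i$ gives an $i$ with

$$\Pr(\mathcal E_i\text{ touches }r_i)\le N!\,(N^2/J+12nN\delta).$$

By Lemma 3.1 with $e=1$ and by (3.5), the run on $f_i$ agrees with $\mathcal E_i$ except with probability $\eta$. This proves (3.4) for $f=f_i$.

For the last assertion, add $\frac\mu2\|x\|^2+b^Tx$ to each of $f_0,\dots,f_J$. Here $0<\mu<\kappa$, and $b$ is independent and uniform in $B(0,\sqrt{\mu\Delta})$. The new functions belong to $\mathcal F$. The preceding argument still applies, because $\kappa+\mu<\gamma'-\gamma$. The functions are coercive, and their critical points lie in a bounded set. By Sard's theorem, these points are almost surely nondegenerate, and hence finite in number. $\square$

**Remark 3.3.** Take $k=n-1$ and $\eta<\theta^{nN}$. For every deterministic method and every $N$, Theorem 3.2 gives a smooth $f\in\mathcal F$ with $H(x_t)\prec-\gamma I$ for all $t\le N$. This function can be taken to have compact level sets and finitely many critical points, which are the conditions imposed on $f$ in [4, Theorem 3.7]. So those conditions yield no evaluation bound in terms of $n,L,\Delta,\gamma$ for a deterministic implementation of that algorithm.

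We can now state the main result.

**Theorem 3.4.** *Let $0<\gamma<L$, $\Delta>0$, $0\le k\le n-1$ and $N\ge1$. Then*

$$\sup_{\text{methods}}\ \inf_{f\in\mathcal F_b}\Pr(T_k\le N)=1-(1-p_k)^N,\qquad\inf_{\text{methods}}\ \sup_{f\in\mathcal F_b}\mathbb E\,T_k=\frac1{p_k}.$$

*Both values are approached by independent uniform sampling from a sufficiently large cube. For $k=0$, both equalities also hold with $\mathcal F$ in place of $\mathcal F_b$.*

**Proof.** The worst case is at least as bad as the average over the random function of Theorem 3.2. Letting $\eta\to0$ in (3.4) bounds the success probability by $1-(1-p_k)^N$. Summing (3.4) over $t$ gives

$$\sup_{f\in\mathcal F_b}\mathbb E\,T_k\ge\sum_{t=0}^N(1-p_k)^t-(N+1)\eta.$$

Letting $\eta\to0$ and then $N\to\infty$ gives the lower bound $1/p_k$.

Conversely, every $f\in\mathcal F_b$ satisfies $|f-f(0)|\le\Delta$ and $\|g\|\le\sqrt{2L\Delta}$. Thus (2.6) holds with $Q=f(0)$ on a sufficiently large cube that does not depend on $f$. By Lemma 2.6, each independent sample from this cube succeeds with probability at least $p_k-\eta$.

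For $k=0$ and $f\in\mathcal F$, use Lemma 2.7 with $c=0$ and $r=\sqrt{2\Delta/\gamma}$, and let $\Lambda\to\infty$. $\square$

The remaining theorems concern the full class $\mathcal F$ and include the gradient condition.

**Theorem 3.5.** *Let $0<\gamma<L$ and $\varepsilon,\Delta,\Lambda>0$. Let $E^*$ be the infimum over all methods of $\sup_{f\in\mathcal F}\mathbb E\,T_{0,\varepsilon}$. Then*

$$\Big(1+\frac L\gamma\Big)^n\le E^*\le\Big(1+\frac3\Lambda\Big)^{1+n/2}\Big(1+\frac L\gamma\Big)^n+C\Big(\frac L\gamma\Big)^{n/2}\Big(1+\frac{\gamma\Delta}{\varepsilon^2}\Big), \tag{3.6}$$

*where $C$ depends only on $n$ and $\Lambda$. Algorithm 2.8 satisfies the upper bound. In particular, if $n,L,\Delta$ are fixed, $\gamma\to0$ and $\gamma^{1+n/2}/\varepsilon^2\to0$, then*

$$E^*=(1+o(1))(L/\gamma)^n.$$

*This covers fixed $\varepsilon$ in every dimension, and $\varepsilon=\gamma$ for $n\ge3$.*

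**Proof.** The lower bound follows from Theorem 3.4, since $T_{0,\varepsilon}\ge T_0$.

Each execution of Step 1 uses at most $(4R/h+1)^n$ evaluations, where $R/h=3e^\Lambda\sqrt{nL/(2\gamma)}$. By Step 2, the number of executions is at most

$$1+\frac{4\Delta}{\gamma r^2}=1+36e^{2\Lambda}\frac{\gamma\Delta}{\varepsilon^2}.$$

This gives the last term of (3.6).

Suppose that Step 3 is reached, and let $x\in B(c,R)$. Round each coordinate of $x$ at random to an adjacent grid value, preserving its mean. This gives a grid point $v\in B(c,2R)$ with $\mathbb Ev=x$ and $\mathbb E\|v-x\|^2\le nh^2/4$. Therefore

$$f(c)-\tfrac14\gamma r^2<\mathbb Ef(v)\le f(x)+\tfrac18Lnh^2=f(x)+\tfrac14\gamma r^2.$$

So (2.7) holds. Since $\gamma R=\varepsilon$, Lemma 2.7 bounds the expected number of draws by the first term on the right of (3.6).

For the asymptotic statement, divide (3.6) by $(L/\gamma)^n$, let $\gamma\to0$, and then let $\Lambda\to\infty$. $\square$

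**Theorem 3.6.** *Let $0<\gamma<L$, $\varepsilon,\Delta>0$ and $0\le k\le n-1$. Let $q_N$ be the infimum over all methods of $\sup_{f\in\mathcal F}\Pr(T_{k,\varepsilon}>N)$. Then*

$$q_N\ge(1-p_k)^N,\qquad\lim_{N\to\infty}q_N^{1/N}=1-p_k.$$

**Proof.** The inequality follows from Theorem 3.4. For the limit, fix $0<\eta<p_k$ and take $\delta$ from Lemma 2.6. After one evaluation we may assume that $f(0)=0$.

Let $\mathcal K$ be the set of functions with $L$-Lipschitz gradient that vanish at $0$ and are bounded below by $-\Delta$. Their gradients at $0$ have norm at most $\sqrt{2L\Delta}$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact for locally uniform convergence of values and gradients. The topology of pointwise convergence is weaker and Hausdorff, so the two topologies coincide on $\mathcal K$.

Let $f_*\in\mathcal K$. Choose $0<\mu\le\delta$ with $2\mu\Delta+\mu^2<\varepsilon^2$, and consider all global minimizers of the functions

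$$x\mapsto f_*(x)+\tfrac\mu2\|x-z\|^2,\qquad\|z\|\le1.$$

Comparison with $x=0$ shows that each minimizer satisfies $\|\nabla f_*(x)\|=\mu\|x-z\|<\varepsilon$. The Lipschitz map $x\mapsto x+\nabla f_*(x)/\mu$ sends the set of minimizers onto the unit ball, so this set is not null. By Rademacher's theorem, it contains a point $x_*$ where $\nabla f_*$ is differentiable. At this point $-\mu I\preceq\nabla^2f_*(x_*)\preceq LI$.

Let $Q$ be the second-order Taylor polynomial of $f_*$ at $x_*$. On a small closed cube $X$ centered at $x_*$, the function $f_*$ satisfies (2.6) and $\|\nabla f_*\|<\varepsilon$. These conditions, with the same $Q$ and $X$, hold throughout a neighborhood of $f_*$ in $\mathcal K$. We may take this neighborhood to be defined by strict inequalities on finitely many function values.

Finitely many such neighborhoods cover $\mathcal K$. Hence a fixed number $N_0$ of evaluations, independent of $f$, identifies one that contains $f$. Sample independently from its cube. Lemma 2.6 gives

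$$q_N\le(1-p_k+\eta)^{N-N_0}\qquad(N\ge N_0).$$

Take $N$th roots, let $N\to\infty$, and then let $\eta\to0$. $\square$

## 4. Numerical values

Table 1 lists the optimal expected number of evaluations from Theorem 3.4 for $L/\gamma=9$. The entries are computed from (1.3) and rounded; they are not experimental results.

**Table 1.** The value $1/p_k$ for $\theta=0.9$.

| $n$ | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| 4 | $10^4$ | $270$ | $19.1$ |
| 10 | $10^{10}$ | $1.10\times10^8$ | $2.68\times10^6$ |
| 20 | $10^{20}$ | $5.52\times10^{17}$ | $6.42\times10^{15}$ |

In high dimension, even a partial reduction of the index is expensive. Hoeffding's inequality gives $p_k\le\exp(-2(\theta n-k)^2/n)$ for $k\le\theta n$. Take $n=10^4$, $\theta=0.9$ and $N=10^{12}$. For every method there is then a function in $\mathcal F_b$ on which, with probability at least $0.98$, all $N$ points have index greater than $8600$. By comparison, a single uniform sample from a sufficiently large cube has expected index below $9001$ on every function in $\mathcal F_b$.

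## 5. Conclusions

For functions of bounded oscillation with a bounded continuous Hessian, the smallest index that can be guaranteed in $N$ evaluations follows the law of the minimum of $N$ independent binomial variables. For functions with a bounded initial gap, randomization gives a finite evaluation bound for (1.2) without any modulus of continuity, and the optimal leading term as $\gamma\to0$, with the other parameters fixed, is $(L/\gamma)^n$.

The hard functions have Hessians that vary on extremely small scales, so the lower bounds do not apply once a modulus of continuity is fixed. They show that a worst-case advantage of second-order line searches over sampling must come from an assumption of that kind, or from other structure beyond what their convergence theory uses. We have not determined the exact success probability on $\mathcal F$ for finite $N$ when $k\ge1$.
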